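# A Short Proof of the Linearly Constrained Kalman Filter Recursion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a linear discrete state-space model whose current noises are uncorrelated with the past measurements and whose measurement history has an invertible covariance matrix. Chaumette and Vincent showed that, under a block triangular family of full rank linear constraints, the best linear filter obeys a predictor/corrector recursion, the linearly constrained Kalman filter (LCKF). We give a short, self-contained proof. The error of any admissible filter is a sum of four uncorrelated terms: two do not depend on the filter, and the other two vanish for the LCKF. Optimality, uniqueness and the covariance update all follow from this identity. We also prove the converse in a precise form. Given the optimal constrained filter of the previous step, a feasible constraint has a predictor/corrector optimum for all such noises if and only if it is equivalent to the associated block triangular constraint.

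## 1 Introduction

We study the linear discrete state-space (LDSS) model

$$x_k=F_{k-1}x_{k-1}+w_{k-1},\qquad y_k=H_kx_k+v_k,\qquad k\ge 1, \tag{1}$$

with state $x_k$, measurement $y_k$ and noises $w_{k-1}$, $v_k$. A linear filter estimates $x_k$ by $L\bar y_k$, where $\bar y_k$ stacks $y_1,\dots,y_k$. The size of $L$ grows with $k$. Nevertheless, if $w_{k-1}$ and $v_k$ are uncorrelated with $\bar y_{k-1}$, the filter of least mean squared error (MSE) can be computed in the predictor/corrector form

$$\hat x_{k|k}=F_{k-1}\hat x_{k-1|k-1}+K_k\left(y_k-H_kF_{k-1}\hat x_{k-1|k-1}\right). \tag{2}$$

This is the Kalman filter (KF) [1], [2].

Linear constraints $L\Lambda_k=\Gamma_k$ are a classical way to protect an estimator against modelling errors, notably in array processing [3]. Chaumette and Vincent [4] found a family of constraints under which the optimum keeps the form (2), and identified it as the most general such family. The resulting linearly constrained KF (LCKF) was later applied to mismatched models in [5].

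The derivation in [4] starts from a breakdown of the error covariance matrix obtained in earlier work. For a fixed gain, it minimizes over the coefficients of the past measurements, using a closed formula that involves the inverse covariance matrix of the whole history. It then identifies the predicted state and the predicted measurement as the solutions of two more constrained problems. A last constrained minimization gives the gain.

Related results are available in narrower settings. If the form (2) is imposed in advance, the best constrained gain is that of Teixeira et al. [6]. For systems with unknown inputs, Kitanidis [7] obtained the best unbiased gain, and Delyon and Zhang [8] proved its optimality over whole gain sequences. The closest precedent for our argument is due to Kerwin and Prince [9], who showed that the unknown-input filter is optimal among *all* linear unbiased estimators. The idea of comparing an arbitrary estimator with the recursive one by orthogonality comes from that work.

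Our purpose is to prove the theorem of [4], with no additional hypothesis, from a single orthogonal decomposition of the error, equation (9) below. The orthogonality we need follows from the optimality of the previous estimate alone. The past is therefore never expanded, and no formula for the previous filter is used. The MSE breakdown, the nested minimizations and the auxiliary prediction problems all disappear. The recursion itself is due to [4]. What is offered here is the proof, together with a precise form of the converse.

Section 2 fixes the notation and hypotheses, and Section 3 proves the one background fact we use. Section 4 derives the LCKF and its converse. Sections 5 and 6 specialize the result to deterministic parameters and to unknown inputs.

## 2 Notations and signal model

Vectors and matrices are real or complex, and their dimensions may depend on $k$. The superscript $H$ denotes the conjugate transpose and $\|\cdot\|$ the Frobenius norm. Empty matrices are allowed. Random vectors have finite second moments and zero mean. (If $x_0$ has a known nonzero mean, apply the results to the centred variables. In (2) this amounts to setting $\hat x_{0|0}=E[x_0]$.) We write $C_{a,b}=E[ab^H]$ and $C_a=C_{a,a}$, and $a\perp b$ means $C_{a,b}=0$.

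As in [4], we assume at the time $k$ under consideration that

$$w_{k-1}\perp\bar y_{k-1},\qquad v_k\perp\bar y_{k-1},\qquad C_{\bar y_k}\text{ is invertible}. \tag{3}$$

No other correlation is excluded. In particular, $w_{k-1}$ and $v_k$ may be correlated with each other and with $x_{k-1}$. The state-formers $\overline{\mathbf W}_k$, $\mathbf W_k^b$ and $\mathbb W_k$ of [4] are the conjugate transposes of our $L$, $K_k$ and $K_k^0$.

## 3 Background on linear filters

Let $x$ be estimated by $Ly$, with error covariance matrix $P(L)=C_{Ly-x}$ and MSE $\operatorname{tr}P(L)$. Given a constraint $L\Lambda=\Gamma$, we call its solutions *admissible*. An admissible $L^b$ is *optimal* if $P(L)-P(L^b)$ is positive semidefinite for every admissible $L$.

We use the classical orthogonality principle in the following form:

$$L^b\text{ optimal and }Z\Lambda=0\quad\Longrightarrow\quad L^by-x\ \perp\ Zy. \tag{4}$$

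To see this, put $e=L^by-x$ and $M=C_{e,Zy}$. For real $t$, the matrix $L^b-tMZ$ is admissible and has MSE $E\|e\|^2-2t\|M\|^2+O(t^2)$. This is least at $t=0$, so $M=0$.

## 4 Linearly constrained KF for LDSS models

Fix $k$, assume (3), and abbreviate $F=F_{k-1}$, $H=H_k$. Let $\hat x_{k-1|k-1}=L_{k-1}\bar y_{k-1}$ be the optimal estimate of $x_{k-1}$ under an arbitrary constraint $L_{k-1}\Lambda_{k-1}=\Gamma_{k-1}$, and let $P_{k-1|k-1}$ be its error covariance matrix. The constraint of [4] at time $k$ is

$$\mathcal C_k^1:\quad L\Lambda_k=\Gamma_k,\qquad 
\Lambda_k=\begin{bmatrix}\Lambda_{k-1}&0\\ HF\Gamma_{k-1}&\Delta_k\end{bmatrix},\qquad
\Gamma_k=\begin{bmatrix}F\Gamma_{k-1}&T_k\end{bmatrix}, \tag{5}$$

where $\Delta_k$ has full column rank. Introduce the prediction error and the innovation,

$$\begin{aligned}
\tilde x&=x_k-F\hat x_{k-1|k-1}=F(x_{k-1}-\hat x_{k-1|k-1})+w_{k-1},\\
\varepsilon&=y_k-HF\hat x_{k-1|k-1}=H\tilde x+v_k .
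\end{aligned} \tag{6}$$

The matrix $S_k=C_\varepsilon$ is invertible, because $\varepsilon=[-HFL_{k-1}\ \ I]\,\bar y_k$.

**The admissible filters.** Split any filter as $L=[D\ \ K]$, where the *gain* $K$ multiplies $y_k$, and put $Z=D-(I-KH)FL_{k-1}$. Then $L\leftrightarrow(K,Z)$ is a bijection, and

$$L\bar y_k=F\hat x_{k-1|k-1}+K\varepsilon+Z\bar y_{k-1}.$$

The predictor/corrector filters are thus those with $Z=0$. Since $L_{k-1}\Lambda_{k-1}=\Gamma_{k-1}$, we have $L\Lambda_k=[F\Gamma_{k-1}+Z\Lambda_{k-1}\ \ \ K\Delta_k]$. Hence (5) reads

$$Z\Lambda_{k-1}=0,\qquad K\Delta_k=T_k. \tag{7}$$

The second equation is satisfied by the gain

$$K_k=K_k^0+(T_k-K_k^0\Delta_k)(\Delta_k^HS_k^{-1}\Delta_k)^{-1}\Delta_k^HS_k^{-1},
\qquad\text{where }K_k^0=C_{\tilde x,\varepsilon}S_k^{-1}. \tag{8}$$

**The four terms.** The error of any admissible filter is

$$\boxed{\,L\bar y_k-x_k=(K_k^0\varepsilon-\tilde x)+(K_k-K_k^0)\varepsilon+(K-K_k)\varepsilon+Z\bar y_{k-1}\,} \tag{9}$$

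and the four terms are pairwise uncorrelated:

- The fourth is uncorrelated with $x_{k-1}-\hat x_{k-1|k-1}$ by (4) and (7), and with $w_{k-1}$ and $v_k$ by (3). By (6), it is uncorrelated with $\tilde x$ and $\varepsilon$, hence with the other three.
- The first is uncorrelated with $\varepsilon$ by the definition of $K_k^0$, hence with the second and third.
- The second and third have cross-covariance $(K_k-K_k^0)S_k(K-K_k)^H$. By (8), this product ends with the factor $\Delta_k^H(K-K_k)^H=(T_k-T_k)^H=0$.

Let $P_{k|k}$ be the sum of the covariance matrices of the first two terms, which do not depend on $L$. Then

$$P(L)=P_{k|k}+(K-K_k)S_k(K-K_k)^H+ZC_{\bar y_{k-1}}Z^H. \tag{10}$$

Both $S_k$ and $C_{\bar y_{k-1}}$ are positive definite, so the unique optimum is $K=K_k$, $Z=0$.

It remains to read the second moments off (6). By (3), both noises are uncorrelated with $\hat x_{k-1|k-1}$, so this estimate drops out of every cross term with a noise. Writing $P_{k|k-1}=C_{\tilde x}$, we obtain

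$$\begin{aligned}
P_{k|k-1}&=FP_{k-1|k-1}F^H+C_{w_{k-1}}+FC_{x_{k-1},w_{k-1}}+C_{w_{k-1},x_{k-1}}F^H,\\
S_k&=HP_{k|k-1}H^H+C_{v_k}+HC_{x_k,v_k}+C_{v_k,x_k}H^H,\\
K_k^0&=(P_{k|k-1}H^H+C_{x_k,v_k})S_k^{-1},\\
P_{k|k}&=(I-K_k^0H)P_{k|k-1}-K_k^0C_{v_k,x_k}\\
&\quad+(T_k-K_k^0\Delta_k)(\Delta_k^HS_k^{-1}\Delta_k)^{-1}(T_k-K_k^0\Delta_k)^H .
\end{aligned} \tag{11}$$

The two lines of $P_{k|k}$ are the covariance matrices of the first and second terms of (9). This completes the proof of the main result of [4].

**Theorem 1 (the LCKF).** *Assume (3). Let $\hat x_{k-1|k-1}$ be optimal under the constraint $(\Lambda_{k-1},\Gamma_{k-1})$, and let $\Delta_k$ have full column rank. Among all linear functions of $\bar y_k$ satisfying $\mathcal C_k^1$, there is a unique optimal estimate of $x_k$. It is given by the recursion (2), with gain and error covariance matrix given by (8) and (11).*

No rank condition on $\Lambda_{k-1}$ was needed. The condition on $\Delta_k$ is only a normalization, since a consistent system $K\Delta_k=T_k$ keeps the same solutions when its redundant columns are deleted.

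The proof includes $k=1$, with $\bar y_0$, $\Lambda_0$, $\Gamma_0$ and $Z$ empty, $\hat x_{0|0}=0$ and $P_{0|0}=C_{x_0}$. That case, with $F_0=0$, $H_1=0$, $w_0=x$ and $v_1=y$, is the problem of Section 3. It shows that every feasible constraint has a unique optimum when $C_y$ is invertible. In particular, $L_{k-1}$ exists whenever its constraint is feasible.

### 4.1 The general case

Now consider any feasible constraint at time $k$, partitioned as

$$L\begin{bmatrix}\Phi\\ \Psi\end{bmatrix}=\Gamma_k, \tag{12}$$

where $\Psi$ has as many rows as $y_k$. As in [4], let $L_{k-1}$ be optimal under $L_{k-1}\Phi=\Gamma_{k-1}$ for a given $\Gamma_{k-1}$. The predictor/corrector form is understood relative to this $L_{k-1}$. Put

$$R=\Psi-HF\Gamma_{k-1},\qquad U=\Gamma_k-F\Gamma_{k-1}.$$

In the coordinates $(K,Z)$, the constraint (12) reads

$$Z\Phi+KR=U. \tag{13}$$

Every solution of the system

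$$Z\Phi=0,\qquad KR=U \tag{14}$$

solves (13). By (7), this system is $\mathcal C_k^1$ with $(\Lambda_{k-1},\Delta_k,T_k)=(\Phi,R,U)$. When it is feasible, Theorem 1 applies to it after redundant columns are deleted.

Fix a gain $K$. If $KR\neq U$, then $Z=0$ violates (13). If $KR=U$, then (13) says $Z\Phi=0$. In that case $Z\bar y_{k-1}\perp K\varepsilon-\tilde x$, as in the first item after (9), and $Z=0$ is the unique best choice. Moreover, an optimum of (13) with $Z=0$ belongs to the smaller set (14), so it is also the optimum there. This proves part (a) of Theorem 2 below.

Next let the noises $(w_{k-1},v_k)$ vary subject to (3), with $x_{k-1}$ and $\bar y_{k-1}$, and hence $L_{k-1}$, held fixed. If (13) and (14) have the same solutions, Theorem 1 shows that the optimum always has $Z=0$.

Otherwise, some solution $(K_*,Z_*)$ of (13) has $K_*R\ne U$. Take $\eta$ uncorrelated with all the variables of the model, with $C_\eta=\sigma^2I$. Add $K_*R\eta$ to $w_{k-1}$ and $(I-HK_*)R\eta$ to $v_k$. Condition (3) is preserved, $x_k$ increases by $K_*R\eta$, and $y_k$ increases by $R\eta$. The error of a filter with gain $K$ therefore acquires the uncorrelated term $(K-K_*)R\eta$.

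The MSE of $(K_*,Z_*)$ is unchanged. Every admissible predictor/corrector filter has $KR=U$, so its MSE is at least $\sigma^2\|U-K_*R\|^2$. For large $\sigma$, none of these filters is optimal. This proves part (b).

**Theorem 2 (the converse).** *Assume (3), let (12) be feasible, and let $L_{k-1}$ be optimal under $(\Phi,\Gamma_{k-1})$.*

*(a) Among the admissible filters with a prescribed gain $K$, if there are any, the best one has predictor/corrector form if and only if $KR=U$. In particular, the optimum under (12) has this form if and only if its gain satisfies $KR=U$. It is then the LCKF of the constraint (14), which is of type $\mathcal C_k^1$.*

*(b) The optimum under (12) has predictor/corrector form for every pair $(w_{k-1},v_k)$ satisfying (3) if and only if (12) is equivalent to (14).*

Part (a) is the criterion of [4, §4.1], without its rank assumption on $\Phi$. Part (b) specifies the sense in which $\mathcal C_k^1$ is the most general constraint compatible with (2). The quantifier over the noises cannot be dropped. Indeed, with $\Gamma_{k-1}$ chosen so that the KF is admissible at time $k-1$, any constraint that the KF happens to satisfy at time $k$ leaves it optimal.

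### 4.2 Constraint variants and combinations

The variants of [4] are instances of Theorem 1. An empty $\Lambda_{k-1}$ gives their $\mathcal C_k^2$, which constrains only the current gain. An empty $\Delta_k$ gives their $\mathcal C_k^3$, for which $K_k=K_k^0$ and the last line of (11) disappears. If both are empty, we recover the KF.

Suppose that (3) holds at all times. Choose any sequence $(\Delta_k,T_k)$, with each $\Delta_k$ empty or of full column rank, and define $(\Lambda_k,\Gamma_k)$ by (5). By induction, the recursion (2), (8), (11) is optimal at every time.

For example, suppose that $\Delta_1=[H_1\ \ \Delta']$ and $T_1=[I\ \ T']$. By (5), the first block columns of $\Lambda_k$ and $\Gamma_k$ are then the responses of $\bar y_k$ and $x_k$ to $x_1$. The contribution of $x_1$ cancels from the error of every admissible filter, so the LCKF is distortionless.

## 5 Deterministic parameters estimation

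Let $y_k=H_kx+v_k$, where $x$ is deterministic and unknown, and the $v_k$ are mutually uncorrelated with invertible covariance matrices. Take $F_k=I$ and $w_k=0$, and choose the constraints as in the last example.

Every admissible filter has error $L\bar v_k$, whatever the value of $x$. We may therefore evaluate it at $x=0$, where (3) holds. Theorem 1 then gives the recursive linearly constrained minimum variance estimator of [4, §5]. It consists of (2), (8) and (11), with $\hat x_{0|0}=0$, $P_{0|0}=0$ and all cross-covariance terms in (11) equal to zero.

## 6 An illustrative example

Add a term $G_{k-1}d_{k-1}$ to the state equation, where $d_{k-1}$ is an unknown deterministic input. Suppose that each $H_kG_{k-1}$ has full column rank, and that the model without inputs satisfies (3) at all times. Choose

$$\Delta_k=H_kG_{k-1},\qquad T_k=G_{k-1}.$$

Let $d$ stack $d_0,\dots,d_{k-1}$. By induction on (5), the inputs add $\Lambda_kd$ to $\bar y_k$ and $\Gamma_kd$ to $x_k$. A linear filter is thus unbiased for all $d$ exactly when $L\Lambda_k=\Gamma_k$, and its error is then the same as without inputs.

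By Theorem 1, the LCKF is optimal among all linear unbiased filters. For white, mutually uncorrelated noises that are uncorrelated with $x_0$, it is the filter of Kitanidis [7], and we recover the result of Kerwin and Prince [9].

## 7 Conclusion

Under the hypotheses (3), the LCKF follows from the decomposition (9). Its four terms are the error of an unconstrained correction, the cost of the new constraints, the cost of a suboptimal gain, and the cost of leaving the predictor/corrector form. The LCKF is the admissible filter for which the last two vanish. The coordinates that lead to (9) also show which constraints preserve the recursion for all noises satisfying (3).
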